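# What Curious Nodes Learn from Randomized PPSC Gossip: Tight Bounds on Bounded-Degree and Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu, Manchester and Shi showed that the input of their Privacy-Preserving-Summation-Consistent (PPSC) gossip algorithm cannot be identified from its output, even when no noise is injected. We determine how far this guarantee extends to insiders. A passive coalition of $k$ out of $n$ nodes sees its own state trajectories, the realized gossip schedule and the final output. We count the independent linear functions of the input that are identifiable from this view, in the limit of a long run with uniform neighbor selection. On bounded-degree networks the expected count is $O(\sqrt{kn})$ for every coalition and $O(k^{2/3}n^{1/3})$ for a uniformly random coalition. For all $k$ and $n$ we construct bounded-degree networks that attain these orders. On vertex-transitive networks of any degree, the expected count is $O(k\log(en/k))$ for every coalition, and a random coalition attains this order. The results do not depend on the distribution of the noise.

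## 1 Introduction

Consensus and gossip algorithms let a network compute a sum through local exchanges [4]. The same exchanges expose the inputs. When a linear consensus iteration is observable from one node, that node can reconstruct all $n$ initial values from what it receives [2, 5]. El Mrini, Cyffers and Bellet [6] showed that such attacks recover many inputs on realistic networks.

Liu, Wu, Manchester and Shi [1] introduced PPSC gossip as a defense. The active node keeps a fresh random number and passes the rest of its state to a neighbor. Their Theorem 1 shows that, for a given schedule, the input is non-identifiable from the output. They stress that this holds even without the random numbers. The proof exhibits one hidden direction in $\mathbb R^n$, and it does not cover an observer of intermediate states. The follow-up work [3, Section 3.2] discusses malicious nodes inside the network and leaves their quantitative analysis open.

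In this paper we carry out that analysis for non-identifiability. The *leakage* of a passive coalition of $k$ nodes is the number of independent linear functions of the input that it can identify, given the realized schedule. For long runs of randomized PPSC gossip with uniform neighbor selection, we prove the following.

- On bounded-degree networks, every coalition has expected leakage $O(\sqrt{kn})$. A family of trees attains this bound.
- On bounded-degree networks, a uniformly random coalition has expected leakage $O(k^{2/3}n^{1/3})$. Expanders with pendant paths attain this bound.
- On every vertex-transitive network, both the best-placed coalition and a random coalition have expected leakage $\Theta(k\log(en/k))$.

Thus, on bounded-degree networks, the single hidden direction of [1] improves to an expected $n-O(\sqrt n)$ directions against a curious node. The order $\sqrt n$ cannot be reduced in general. The main tool for the second and third results is an occupation inequality for coalescing random walks that requires no homogeneity of the graph.

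Section 2 fixes the model. Section 3 describes the coalition's view, states the theorems and gives the extremal networks. Section 4 concludes, and the appendices contain the proofs.

## 2 Preliminaries

### 2.1 Randomized PPSC Gossip

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected simple graph with $n\ge2$ nodes. Let $\mathbf P$ be a stochastic matrix whose positive entries correspond to the edges. Node $i$ starts from $x_i(0)=\beta_i\in\mathbb R$.

At step $\tau$, independently of the past, a uniform node $i$ is drawn and selects $j$ with probability $\mathbf P_{ij}$. The two nodes set
$$x_i(\tau)=\gamma_\tau,\qquad x_j(\tau)=x_j(\tau-1)+x_i(\tau-1)-\gamma_\tau .$$
All other states are unchanged. The sequence of pairs $(i,j)$ is the *schedule*. The noises $\gamma_\tau$ are independent of the schedule. They may have any joint law that does not depend on $\boldsymbol\beta$, including $\gamma_\tau\equiv0$.

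**Assumption 1.** There are edge weights $c_{ij}=c_{ji}\ge1$ such that $\mathbf P_{ij}=c_{ij}/d_i$, where $d_i=\sum_jc_{ij}\le\Delta$.

*Uniform selection* is the case of unit weights, in which $\Delta$ bounds the degree. Assumption 1 also covers every symmetric $\mathbf P$ whose positive entries are at least $1/\Delta$.

### 2.2 Random Walk Preliminaries

Write $\operatorname{vol}(U)=\sum_{z\in U}d_z$. Let $p_s(y,z)$ be the transition probabilities of the walk that jumps at rate one according to $\mathbf P$. We use the following standard facts [15, 16].

- We have $d_yp_s(y,z)=d_zp_s(z,y)$, and $p_s(z,z)$ is nonincreasing in $s$. The first identity gives
$$\sum_y p_s(z,y)^2/d_y=p_{2s}(z,z)/d_z.\tag{1}$$
- Identity (1) also holds for the kernel $p^W$ of the walk killed on leaving $W\subsetneq\mathrm V$. Moreover, $\int_0^\infty p_s^W(z,z)\,ds/d_z$ equals the effective resistance $\mathcal R(z,\mathrm V\setminus W)$.
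- The reciprocal of this resistance is the least energy $\sum_{\{i,j\}\in\mathrm E}c_{ij}(f(i)-f(j))^2$ of a function with $f(z)=1$ that vanishes outside $W$.

We also use expanders [17]. There is $\lambda>0$ such that, for every $N\ge32$, some $4$-regular graph on $N$ nodes has Laplacian spectral gap at least $\lambda$.

## 3 Leakage to Curious Nodes

### 3.1 The View of a Coalition

A coalition is a set $S$ of $k\ge1$ nodes that follow the protocol. It is chosen independently of the schedule. Its *view* of a $t$-step run consists of the schedule, the states $x_m(\tau)$ for $m\in S$ and $0\le\tau\le t$, and the whole output $\mathbf x(t)$. The view determines every packet that a member sends or receives.

Place one token on each node, named after that node. At a step $(i,j)$, move all tokens at $i$ to $j$. Partition $\mathrm V$ into *blocks* as follows.

- Each token that starts in $S$ is a block, and is said to enter $S$ at step $0$.
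- Tokens that enter $S$ for the first time at the same step $\tau\in\{1,\dots,t\}$ form a block.
- Tokens that have not entered $S$ by step $t$, and share a node at that step, form an *outstanding* block.

**Proposition 1.** *Fix any schedule. Two inputs give the same distribution of the view if and only if they have the same sum on every block.*

*Proof.* By induction, $x_i(\tau)$ is the sum of $\beta_y$ over the tokens $y$ at $i$, plus a noise term that does not involve $\boldsymbol\beta$. The observed states therefore equal $\mathbf O\boldsymbol\beta+\boldsymbol\zeta$, where the rows of $\mathbf O$ are indicators of token sets. No probability law on a Euclidean space is invariant under a nonzero translation. So two inputs give the same law exactly when their difference lies in $\ker\mathbf O$.

Tokens that meet stay together, so each observed token set is a union of blocks. Conversely, a block entering at node $m$ at step $\tau$ is the token set at $m$ after that step, minus some blocks that entered earlier. An outstanding block is a token set of the output, minus some blocks that have entered. By induction on the entry step, the rows of $\mathbf O$ and the block indicators span the same space. ∎

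**Definition 1.** The *leakage* $L_t(S)$ is the number of blocks. Blocks can only merge as $t$ grows, so $L_t(S)$ decreases to a limit $L(S)$.

Exactly $n-L_t(S)$ dimensions of the input are hidden. The proof shows that $L_t(S)=\operatorname{rank}\mathbf O$, so the leakage is nondecreasing in $S$. Without noise, the coalition can compute every block sum from one run.

**Remark 1.** As in [1, Theorem 1], identifiability refers to a given schedule, and this restriction matters. If the schedule is averaged out and the noise is integrable, the mean output is $(\mathbf I+(\mathbf P^\top-\mathbf I)/n)^t\boldsymbol\beta$ plus a constant. This matrix is invertible for $n\ge3$. Hence unlimited reruns with fresh schedules identify the input.

### 3.2 Worst-Case Coalitions

**Theorem 1.**

*(i) Under Assumption 1, every coalition of size $k$ satisfies, for all $t\ge1$,*
$$\mathbb E L(S)\le10\Delta\sqrt{kn},\qquad 0\le\mathbb EL_t(S)-\mathbb EL(S)\le\frac{9\Delta n^{3/2}}{\sqrt t}.$$

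*(ii) There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $1\le k\le n$, some $n$-node tree of maximum degree at most $4$ has a coalition of size $k$ with $\mathbb EL(S)\ge c\sqrt{kn}$ under uniform selection.*

We note three consequences.

- For fixed $\Delta$, the order $\sqrt{kn}$ is guaranteed after $n^2/k$ steps.
- The lower bound holds for every running time and every noise distribution.
- At most $BL_t(S)$ nodes lie in blocks of size at most $B$. So for fixed $\Delta$, $t\ge n^2/k$ and $B=o(\sqrt{n/k})$, all but an expected $o(n)$ inputs affect the view only through sums of more than $B$ inputs.

### 3.3 Random Coalitions

Theorem 1(ii) uses specially placed nodes. For typical nodes the exponent is smaller.

**Theorem 2.** *Let $S$ be a uniformly random set of $k$ nodes, and take expectations over both $S$ and the schedule.*

*(i) Under Assumption 1, $\mathbb EL(S)\le C_\Delta k^{2/3}n^{1/3}$, where $C_\Delta$ depends only on $\Delta$.*

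*(ii) There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $1\le k\le n$, some connected $n$-node graph of maximum degree at most $5$ has $\mathbb EL(S)\ge c\,k^{2/3}n^{1/3}$ under uniform selection.*

### 3.4 Vertex-Transitive Networks

On rings, tori, hypercubes and complete graphs, a single node has only logarithmic leakage.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds on every connected vertex-transitive graph with uniform selection. Every coalition of size $k$ has $\mathbb EL(S)\le Ck\log(en/k)$. A uniformly random coalition of size $k$ has $\mathbb EL(S)\ge ck\log(en/k)$. In particular, $\mathbb EL(\{m\})=\Theta(\log n)$ for every node $m$.*

Theorems 1–3 are proved in the appendices.

### 3.5 Examples

**Example 1 (complete graph).** Use uniform selection and suppose that $j$ blocks are outstanding. This number next drops through an entry into $S$ with probability $k/(k+j-1)$, and through a merger otherwise. Hence
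$$\mathbb EL(S)=k\Big(1+\sum_{i=k}^{n-1}\frac1i\Big).$$

**Example 2 (stretched binary tree).** Take a complete binary tree of depth $h\ge2$. For $1\le j\le h$, replace each of the $2^j$ edges at level $j$ by a path of length
$$\ell_j=\max\{1,2^{2j-h}\}.$$
The resulting tree has at least $4^h$ edges and at most $2\cdot4^h$ nodes. Appendix B shows that its root has expected leakage $\Omega(2^h)$ under uniform selection.

**Example 3 (expander with pendant paths).** Let $k\le n/64$, and put
$$M=\lceil(k^2n)^{1/3}\rceil,\qquad \ell=\lfloor n/(2M)\rfloor .$$
Then $k\le M\le n/8$ and $n/4\le M\ell\le n/2$. Take a $4$-regular expander on $n-M\ell$ nodes, called the *core*. Attach a path of length $\ell$ to each of $M$ distinct core nodes.

Appendix C shows that, under uniform selection, every coalition with at least $k/4$ core members has expected leakage $\Omega(M)$. For $k=1$, at least half of all nodes therefore have expected leakage $\Omega(n^{1/3})$. Informally, the paths release their sums slowly enough that many of them reach the coalition before meeting one another.

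**Example 4 (the role of $\Delta$).** The center of a star has leakage $n$. Small selection probabilities also give linear leakage.

On the path $0,1,\dots,2J$, let $S=\{0\}$ and pair node $2i-1$ with node $2i$. Node $2i-1$ selects $2i-2$ with probability $\eta^i$. For $1\le i<J$, node $2i$ selects $2i+1$ with probability $\eta^{J+1}$. Otherwise each paired node selects its partner. As $\eta\to0$, with probability tending to one, the tokens of each pair enter $S$ before any later pair releases a token. Then $L(S)>n/2$.

### 3.6 Discussions

The matrix $\mathbf O$ plays the role of the knowledge matrix of [6], where reconstruction is studied for averaging with a fixed gossip matrix. Reconstruction from repeated neighborhood sums is studied in [7]. Pairwise masking protocols [8, 9] protect individual inputs by means of their masks. Our bounds measure the protection that remains whatever the noise is. They do not imply differential privacy, since a neighbor of the coalition may form a singleton block.

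The lower bounds assume that the coalition knows the schedule. In that setting they show a cost of random scheduling. Suppose the deterministic algorithm of [1] processes a spanning tree from the leaves to a root. Each member then receives at most one packet per incident edge, and at most one block is outstanding at the end. The leakage is at most $(\Delta+1)k+1$.

Aggregation by coalescing tokens goes back at least to [10]. The density of coalescing walks is known asymptotically on lattices [11]. Hermon, Li, Yao and Zhang [13] determined it up to constants on transitive graphs, and their result is the closest precedent for Theorem 3. Theorem 2 requires an estimate that adapts to regions with very different return probabilities, which Lemma 2 supplies. The comparison with undeletable walkers in its proof follows Oliveira [12]. Lemma 1 uses a standard voter-model martingale argument; compare [14].

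## 4 Conclusions

A passive coalition that knows the schedule of PPSC gossip identifies exactly the sums over a partition of the nodes. We found the largest possible order of the expected number of these sums for long runs with uniform selection. On bounded-degree networks it is $\sqrt{kn}$ for chosen coalitions and $k^{2/3}n^{1/3}$ for random ones. On vertex-transitive networks it is $k\log(en/k)$. We do not know whether every bounded-degree network has a node with expected leakage $\Omega(\log n)$ under uniform selection.

## Appendices

### A. Key Lemmas

Let the steps occur at the times of a rate-$n$ Poisson process independent of the schedule. This leaves $L(S)$ unchanged. Each token now performs the walk $p_s$, and tokens move independently until they meet.

Let $A_s$ be the set of occupied nodes at time $s$, and let $a(s)=\mathbb E|A_s|$. The lemmas assume weights as in Assumption 1. The symbol $\lesssim$ hides a factor that depends only on $\Delta$.

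**Lemma 1.** *For $S\ne\emptyset$ and $s>0$, the probability that at time $s$ node $z$ holds a token that has not entered $S$ is at most $3d_z/\sqrt s$. The same holds for $S=\emptyset$ if $s<\operatorname{vol}(\mathrm V)^2$.*

*Proof.* We may assume $z\notin S$. Let $\xi_r$ be the set of nodes from which a token placed at time $s-r$ would avoid $S$ and be at $z$ at time $s$. The probability in question is $\Pr(\xi_s\ne\emptyset)$.

The process $\xi_r$ is a Markov chain started at $\{z\}$. Each edge $\{i,j\}$ with $j\in\xi_r$ and $i\notin\xi_r$ removes $j$ at rate $c_{ij}/d_j$. It also adds $i$ at rate $c_{ij}/d_i$, unless $i\in S$. Hence $\operatorname{vol}(\xi_r)$ is a nonnegative supermartingale. It ever exceeds $K=\sqrt s$ with probability at most $d_z/K$.

Let $\psi(w)=Kw-w^2/2$ on $[0,K]$ and $\psi(w)=K^2/2$ beyond. This function is concave and nondecreasing. When $w=\operatorname{vol}(\xi_r)\in(0,K]$, each boundary edge contributes at most
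$$c_{ij}\psi'(w)-c_{ij}\big(\psi'(w)+d_j/2\big)\le-\tfrac12$$
to the drift of $\psi(\operatorname{vol}(\xi_r))$. A boundary edge exists because the hypotheses exclude $\xi_r=\mathrm V$ in this range. In all other states the drift is nonpositive.

The expected time that the volume spends in $(0,K]$ is therefore at most $2\psi(d_z)\le2Kd_z$. Markov's inequality gives $\Pr(\xi_s\neq\emptyset)\le d_z/K+2Kd_z/s=3d_z/\sqrt s$. ∎

Define
$$g_u(z)=\frac1{d_z}\int_0^up_s(z,z)\,ds .$$
The next lemma says that tokens cannot spend much time where $g_u$ is small unless many of them merge.

**Lemma 2.** *Let $u>0$, and let $H\subseteq\mathrm V$ be nonempty with $g_u\le\Gamma$ on $H$. Put $F_u(y)=\int_0^u\sum_{z\in H}p_r(y,z)\,dr$. Then for every $s\ge0$,*
$$\mathbb E\sum_{y\in A_s}F_u(y)\le4\Gamma\operatorname{vol}(\mathrm V)+19u\big(a(s)-a(s+u)\big).$$

*Proof.* First start the system from a fixed occupied set $A$. Write $O_u(A)=\sum_{y\in A}F_u(y)$. Let $D$ be the expected decrease in the number of occupied nodes during $[0,u]$. Let $(X^y)_{y\in A}$ be independent walks with $X^y_0=y$. Let $q_y$ be the probability that $X^y$ meets another of these walks by time $u$.

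*Step 1: meetings force mergers.* Color the walks red or blue by independent fair coins. Delete a blue walk when it first meets a red one, and never delete a red walk. Then $X^y$ is deleted by time $u$ with probability at least $q_y/4$.

Construct the coalescing system by letting each cluster of tokens follow an undeleted walk at its node. If that walk is deleted, the cluster switches to a red walk at the same node. When clusters meet, they merge and follow one undeleted walk there. Distinct clusters follow distinct walks and the choices use only the past, so this system has the correct law. It has no more clusters than there are undeleted walks. Hence
$$\sum_yq_y\le4D.$$

*Step 2: truncation.* Let $\sigma_{yy'}$ be the first meeting time of $X^y$ and $X^{y'}$. Set
$$\Lambda_y(r)=\sum_{y'\ne y}\Pr(\sigma_{yy'}\le r\mid X^y).$$
This process is nondecreasing, right-continuous and adapted to $X^y$. Call $y$ *active* at time $r$ if $\Lambda_y(r)\le1$.

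Given $X^y$, the meeting events for different $y'$ are independent. Therefore
$$q_y\ge\mathbb E\big[1-e^{-\Lambda_y(u)}\big]\ge\tfrac12\mathbb E\min\{1,\Lambda_y(u)\}.$$
The active times in $[0,u]$ form an initial interval, whose $d\Lambda_y$-measure is at most $\min\{1,\Lambda_y(u)\}$. Together with Step 1, this gives
$$\sum_y\Pr(y\text{ is inactive at }u)\le8D,\qquad \sum_{y\ne y'}\Pr(\sigma_{yy'}\le u,\ y\text{ is active at }\sigma_{yy'})\le8D.\tag{2}$$

*Step 3: a weight on $H$.* Let $b=F_u/u$, which takes values in $(0,1]$. We claim that
$$\sum_{z\in H}d_z/b(z)\le\operatorname{vol}(\mathrm V).\tag{3}$$
Regard $p_r$ as an operator. For $r>0$, put $f=p_{r/2}\mathbf 1_H>0$. Jensen's inequality and reversibility give
$$\sum_{z\in H}\frac{d_z}{(p_r\mathbf 1_H)(z)}\le\sum_{z\in H}d_z\,\big(p_{r/2}(1/f)\big)(z)=\sum_{y\in\mathrm V}d_y\frac{f(y)}{f(y)}=\operatorname{vol}(\mathrm V).$$
Since $b$ is the average of $p_r\mathbf 1_H$ over $r\in(0,u)$, a second use of Jensen's inequality proves (3).

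*Step 4: counting collisions.* Put
$$\nu_r(z)=\sum_y\Pr(X^y_r=z,\ y\text{ is active at }r),\qquad Q=\int_0^u\sum_{z\in H}\nu_r(z)^2\,\frac{b(z)}{d_z}\,dr .$$
By (2), the Cauchy–Schwarz inequality and (3),
$$O_u(A)-8uD\le\int_0^u\sum_{z\in H}\nu_r(z)\,dr\le\sqrt{u\operatorname{vol}(\mathrm V)\,Q}.\tag{4}$$
By (1), two independent walks $X,Y$ started at the same $z\in H$ satisfy
$$\mathbb E\int_0^u\frac{\mathbf 1\{X_r=Y_r\}}{d_{X_r}}\,dr=\int_0^u\frac{p_{2r}(z,z)}{d_z}\,dr\le\Gamma.\tag{5}$$

Expand $Q$ as a sum over ordered pairs $(y,y')$. For $y\ne y'$, use $b\le1$ and drop the condition that $y'$ is active. Apply the strong Markov property and (5) at the first time the two walks are together in $H$. The term is at most $\Gamma\Pr(\sigma_{yy'}\le u,\ y\text{ is active at }\sigma_{yy'})$. By (2), these terms total at most $8\Gamma D$.

For $y=y'$, drop both activity conditions and use two independent walks from $y$. Write $b(z)=\int_0^1\mathbf 1\{b(z)>\theta\}\,d\theta$. A collision in $H\cap\{b>\theta\}$ requires both walks to hit $\{b>\theta\}$ by time $u$. After such a hit, a walk spends expected time at least $\theta u$ in $H$ during the next $u$ time units. So each walk hits with probability at most $F_{2u}(y)/(\theta u)$. By (5), the diagonal term is at most
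$$\Gamma\int_0^1\min\Big\{1,\frac{F_{2u}(y)}{\theta u}\Big\}^2d\theta\le\frac{2\Gamma F_{2u}(y)}u .$$

Thus $uQ\le\Gamma\big(8uD+2O_{2u}(A)\big)$. Substituting in (4) and using $\sqrt{\alpha\alpha'}\le2\alpha+\alpha'/8$, we obtain
$$O_u(A)\le2\Gamma\operatorname{vol}(\mathrm V)+9uD+\tfrac14O_{2u}(A).\tag{6}$$

*Step 5: closing the inequality.* We have $F_{2u}(y)=F_u(y)+\mathbb EF_u(X^y_u)$ and $F_u\le u$. Each cluster is marginally a random walk. So if $A'$ is the occupied set after time $u$, then
$$O_{2u}(A)\le O_u(A)+\mathbb EO_u(A')+uD.$$

Now take $A=A_s$. Write $\bar O=\mathbb EO_u(A_s)$ and $\bar D=a(s)-a(s+u)$. Refilling all nodes at time $u$ can only enlarge the occupied set at time $s+u$, and the enlarged set has the law of $A_s$. Hence $\mathbb EO_u(A_{s+u})\le\bar O$. Averaging (6) gives
$$\bar O\le2\Gamma\operatorname{vol}(\mathrm V)+9u\bar D+\tfrac14(2\bar O+u\bar D),$$
which proves the lemma. ∎

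To apply Lemma 2, let $N_m(I)$ count the times in an interval $I$ at which some token visits $m$ for the first time. Distinct blocks that enter $S$ at $m$ give distinct such times. At most $|A_T|$ blocks enter after time $T$. Therefore
$$L(S)\le k+\sum_{m\in S}N_m((0,T])+|A_T|.\tag{7}$$

Each cluster present at time $s$ contributes at most one time to $N_m((s,s+w])$, and it does so only if it hits $m$. After hitting $m$, a walk spends expected time $d_mg_w(m)$ there during the next $w$ time units. Consequently
$$\mathbb EN_m((s,s+w])\le\frac1{d_mg_w(m)}\,\mathbb E\sum_{y\in A_s}\int_0^{2w}p_r(y,m)\,dr.\tag{8}$$

The last lemma is used for both constructions.

**Lemma 3.** *Let $S$ and $U\subseteq\mathrm V\setminus S$ be nonempty, and put $\mu(z)=d_z\mathbf 1_U(z)/\operatorname{vol}(U)$. Let $d_zf_s(z)$ be the probability that a walk started from $\mu$ is at $z$ at time $s$ without having entered $S$. Put $v=\int_0^\infty f_s\,ds$, and suppose that $f_s\le\varphi$ for all $s$.*

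*Let the sets $Z_j$ cover $\mathrm V\setminus S$. Suppose that $Z_j\subseteq W_j\subseteq\mathrm V\setminus S$ and $\mathcal R(z,\mathrm V\setminus W_j)\ge r_j>0$ for all $z\in Z_j$. Then*
$$\frac1{\mathbb EL(S)}\le\sum_j\frac2{r_j}\sum_{z\in W_j}d_z\varphi(z)v(z).$$

*Proof.* Draw two tokens independently from $\mu$. They share a limiting block with probability
$$\mathbb E\sum_{\text{blocks }B}\mu(B)^2\ge\mathbb E\frac1{L(S)}\ge\frac1{\mathbb EL(S)}.$$
They share a block exactly when they meet before either enters $S$. So the left side is the probability that two independent walks $X,Y$, started from $\mu$ and killed at $S$, ever meet.

Let $I_j=\int_0^\infty\mathbf 1\{X_s=Y_s\in W_j\}\,d_{X_s}^{-1}\,ds$. Then
$$\mathbb EI_j=\int_0^\infty\sum_{z\in W_j}d_zf_s(z)^2\,ds\le\sum_{z\in W_j}d_z\varphi(z)v(z).$$
Given a first meeting at $z\in Z_j$, identity (1) shows that the expectation of $I_j$ is at least $\int_0^\infty p^{W_j}_{2s}(z,z)\,ds/d_z\ge r_j/2$. The first meeting therefore lies in $Z_j$ with probability at most $2\mathbb EI_j/r_j$. Sum over $j$. ∎

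By reversibility, $f_s=p_s^{\mathrm V\setminus S}f_0$ with $f_0=\mathbf 1_U/\operatorname{vol}(U)$. Integrating in time shows that $v$ is the voltage obtained by injecting current $\mu$ and grounding $S$.

### B. Proof of Theorem 1

**(i)** By Lemma 1, the expected rate at which blocks enter $S$ at time $s$ is at most
$$\sum_{z\notin S}\frac{3d_z}{\sqrt s}\sum_{m\in S}\frac{c_{zm}}{d_z}\le\frac{3\Delta k}{\sqrt s}.$$
The expected number of blocks outstanding at time $T$ is at most $3\Delta n/\sqrt T$. Hence
$$\mathbb EL(S)\le k+6\Delta k\sqrt T+3\Delta n/\sqrt T.$$
The choice $T=n/k$ gives the first bound.

Let $J_t$ be the number of blocks outstanding after $t$ steps. It is nonincreasing in $t$, and $0\le L_t(S)-L(S)\le J_t$. By time $t/(2n)$, at most $t$ steps have occurred with probability at least $1/2$, independently of the schedule. Thus $\frac12\mathbb EJ_t\le3\Delta n\sqrt{2n/t}$, which gives the second bound.

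**(ii)** Consider the tree of Example 2, with root $o$. We apply Lemma 3 with $S=\{o\}$ and $U=\mathrm V\setminus\{o\}$.

Since $f_s\le1/\operatorname{vol}(U)$, we may take $\varphi=4^{-h}$. By symmetry, an edge at level $j$ carries current at most $2^{-j}$. Hence
$$v\le\sum_{j=1}^h\ell_j2^{-j}\le\sum_{j=1}^h(2^{-j}+2^{j-h})\le3 .$$

Let $Z_j$ consist of the nodes on level-$j$ paths, excluding the ends nearer the root. Let $W_j=Z_{j-1}\cup Z_j\cup Z_{j+1}$, where $Z_0=Z_{h+1}=\emptyset$. Consecutive lengths differ by a factor of at most $4$, so $\operatorname{vol}(W_j)\lesssim2^j\ell_j$.

We may take $r_j=\ell_j/8$. To see this for $z\in Z_j$ with $j\ge2$, use the function that equals $1$ on the path containing $z$ and on its sibling. Let it fall linearly to $0$ along their parent path and their at most four child paths, and let it vanish elsewhere. It is supported in $W_j$ and has energy at most $4/\ell_j+4/\ell_j$. For $j=1$ we have $\ell_1=1$. Take the function that is $1$ on $Z_1$, is $0$ at $o$, and falls linearly along the level-$2$ paths. Its energy is at most $6$.

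Lemma 3 now gives
$$\frac1{\mathbb EL(\{o\})}\lesssim\sum_{j=1}^h\frac{2^j\ell_j}{\ell_j\,4^h}\lesssim2^{-h}.$$

If $n<32k$, any path suffices, because $L(S)\ge k\ge\sqrt{kn/32}$. Otherwise choose the largest $h\ge2$ with $2\cdot4^hk\le n$. Take $k$ copies of the tree and join their roots in a path. Attach any remaining nodes as a path at the first root. The maximum degree is at most $4$.

Let $S$ be the set of roots. A token must enter $S$ before leaving its copy, so each copy contributes its own blocks with the law analyzed above. Hence $\mathbb EL(S)\gtrsim k2^h\ge\sqrt{kn/8}$. ∎

### C. Proof of Theorem 2

**(i)** We first show that, for $1\le T\le n^{4/3}$,
$$\sum_{m\in\mathrm V}\mathbb EN_m((T,2T])\lesssim nT^{1/4}.\tag{9}$$
Since $T<\operatorname{vol}(\mathrm V)^2$, Lemma 1 gives $a(T)\lesssim n/\sqrt T$.

Put $u_j=2^jT^{3/4}$. Let $H_j$ be the set of nodes $m$ for which $j$ is the least nonnegative integer with $g_{u_j}(m)\le4^j$. Because $g_u\le u$, the sets with $j\le1+\log_2T$ partition $\mathrm V$. On $H_j$ we also have
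$$g_{u_j/2}\ge\tfrac12g_{u_j}\ge4^j/(8\Delta).$$
The first inequality holds because $p_s(m,m)$ is nonincreasing. The second follows from minimality when $j\ge1$. When $j=0$, it follows from $p_s(m,m)\ge e^{-s}$ and $u_0\ge1$.

Fix $j$ with $H_j\ne\emptyset$. Cover $(T,2T]$ by $\lceil2T/u_j\rceil$ intervals $(s_i,s_{i+1}]$, where $s_i=T+iu_j/2$. Apply (8) with $w=u_j/2$, and then Lemma 2 with $H=H_j$ and $\Gamma=4^j$. This gives
$$\sum_{m\in H_j}\mathbb EN_m((s_i,s_{i+1}])\lesssim n+4^{-j}u_j\big(a(s_i)-a(s_{i+2})\big).$$
The differences sum to at most $2a(T)$. Therefore
$$\sum_{m\in H_j}\mathbb EN_m((T,2T])\lesssim n+\frac{nT}{u_j}+4^{-j}u_j\frac n{\sqrt T}\lesssim n+2^{-j}nT^{1/4}.$$
Summing over $j$ proves (9), since $2+\log_2T\lesssim T^{1/4}$.

Now let $T$ be the largest power of two not exceeding $(n/k)^{4/3}$. Each step contributes at most one time to one node, so $\sum_m\mathbb EN_m((0,1])\le n$. Summing (9) over dyadic intervals yields $\sum_m\mathbb EN_m((0,T])\lesssim nT^{1/4}$.

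Each node belongs to $S$ with probability $k/n$, independently of the schedule. By (7),
$$\mathbb EL(S)\lesssim kT^{1/4}+n/\sqrt T\lesssim k^{2/3}n^{1/3}.$$

**(ii)** If $k>n/64$, then $L(S)\ge k\ge k^{2/3}n^{1/3}/4$ on any graph. Otherwise take the graph of Example 3.

The number of core members of $S$ is at most $k$ and has mean at least $k/2$. It is therefore at least $k/4$ with probability at least $1/3$. By monotonicity of $L$, it suffices to prove $\mathbb EL(S)\gtrsim M$ for each fixed subset $S$ of the core with $|S|\ge k/4$.

Apply Lemma 3 with $U$ the set of path nodes at distance at least $\ell/2$ from the core. Let $B$ be the set of the $M$ attachment nodes.

*Voltage on the paths.* Each path edge carries current at most $1/M$, with equality between the core and $U$. So the node at distance $i$ on the path attached at $w\in B$ has voltage at most $v(w)+i/M$. Also $v\ge\ell/(2M)$ on $U$.

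Since $\operatorname{vol}(U)\ge M\ell/2$, it follows that $f_0\le4v/\ell^2$. Moreover $p_s^{\mathrm V\setminus S}v=\int_s^\infty f_r\,dr\le v$. We may therefore take $\varphi=4v/\ell^2$.

*Voltage on the core.* Let $\mathcal D$ be the energy of $v$ on the core edges, and let $\bar v$ be its mean on the core. Each attachment node receives current $1/M$ and $v$ vanishes on $S$, so $\mathcal D=M^{-1}\sum_{w\in B}v(w)$.

The spectral gap gives $\sum_{\rm core}(v-\bar v)^2\lesssim\mathcal D$. Restricting this sum to $S$ shows that $\bar v^2\lesssim\mathcal D/k$. Hence every core subset $B'$ with $|B'|\ge k$ satisfies $\sum_{B'}v^2\lesssim|B'|\mathcal D/k$. In particular, $\mathcal D^2\le M^{-1}\sum_Bv^2\lesssim\mathcal D/k$, so $\mathcal D\lesssim1/k$. We conclude that
$$\sum_Bv^2\lesssim M/k^2,\qquad\sum_{\rm core}v^2\lesssim n/k^2 .$$

*The sets in Lemma 3.* Let $Z_0=W_0$ be the core minus $S$, with $r_0=1/5$. For $j\ge1$, let $Z_j$ consist of the path nodes whose distance from the core lies in $[2^{j-1},2^j)$. Let $W_j$ consist of those with distance in $(2^{j-2},2^{j+1})$.

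From $Z_j$, leaving $W_j$ takes at least $2^{j-2}$ edges in either direction, so $r_j=2^{j-3}$ is admissible. A node at distance $i$ lies in at most three sets $W_j$, each with $r_j\ge i/16$. Lemma 3 gives
$$\frac1{\mathbb EL(S)}\lesssim\frac1{\ell^2}\Big[\sum_{\rm core}v^2+\sum_{w\in B}\sum_{i=1}^\ell\frac{(v(w)+i/M)^2}{i}\Big]\lesssim\frac1{\ell^2}\Big[\frac n{k^2}+\frac{\ell M}{k^2}+\frac{\ell^2}M\Big].$$
Since $n/4\le M\ell\le n/2$ and $M^3\le8k^2n$, the right side is $O(1/M)$. ∎

### D. Proof of Theorem 3

**Upper bound.** By transitivity, $G(u)=\int_0^up_s(z,z)\,ds$ does not depend on $z$. Each node is occupied at time $s$ with probability $a(s)/n$. Lemma 2 with $H=\mathrm V$ reads
$$u\,a(s)\le4nG(u)+19u\big(a(s)-a(s+u)\big).$$

The continuous function $nG(u)/u$ tends to $n$ as $u\to0$ and to $1$ as $u\to\infty$. So whenever $a(s)>8k$, we can choose $u$ with $nG(u)/u=a(s)/8$. Then $a(s+u)\le(1-\frac1{38})a(s)$. Since $p_r$ is symmetric, (8) gives, for every node $m$,
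$$\mathbb EN_m((s,s+u])\le\frac{a(s)}n\cdot\frac{2u}{G(u)}=16 .$$

Starting from $s=0$, at most $1+38\log(n/k)$ such intervals bring $a$ down to $8k$ or less. By (7),
$$\mathbb EL(S)\le9k+16k\big(1+38\log(n/k)\big).$$

**Lower bound.** Put $K=\lfloor n/(2k)\rfloor$. Since $L(S)\ge k$, we may assume $K\ge4$.

Fix a token $y$. Let $R(s)$ be the number of nodes it has visited by time $s$, and put $\bar R(s)=\mathbb ER(s)$. Let $\kappa(s)$ be the number of tokens at its node at time $s$. We need the estimates
$$\mathbb ER(s)^2\le2\bar R(s)^2,\qquad\mathbb E\kappa(s)=\bar R(2s)\le2\bar R(s).\tag{10}$$

For the first, order each pair of visited nodes by their hitting times. Then apply the strong Markov property at the earlier time, together with transitivity.

For the second, we use the fact that the meeting time of walks from $y$ and $z$ has the law of half the hitting time of $z$ from $y$; compare [15, Proposition 14.5]. Indeed, independent walks from $y$ and $z$ coincide at time $s$ with probability $p_{2s}(y,z)$. Decomposing at the first meeting, or at the first hit, shows that both variables have Laplace transform
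$$\frac{\int_0^\infty e^{-\theta s}p_{2s}(y,z)\,ds}{\int_0^\infty e^{-\theta s}p_{2s}(z,z)\,ds}.$$
Summing over $z$ gives $\mathbb E\kappa(s)=\bar R(2s)$. Subadditivity of $\bar R$ completes (10).

Let $\sigma_i$ be the time at which token $y$ visits its $i$-th distinct node, so that $\sigma_1=0$. Condition on the schedule and the step times. For $i\le K$, the $i$-th node is the first visited member of $S$ with probability at least
$$\Big(1-\frac{(i-1)k}n\Big)\frac kn\ge\frac k{2n}.$$
In that case the block of $y$ has at most $\kappa(\sigma_i)$ elements. The number of blocks equals the sum, over all tokens, of the reciprocal block size. By transitivity,
$$\mathbb EL(S)\ge\frac k2\,\mathbb E\sum_{i\le K}\frac1{\kappa(\sigma_i)}.\tag{11}$$

The function $\bar R$ increases continuously from $1$ towards $n$. For $j\ge0$ with $2^j\le K/2$, choose $s_j$ with $\bar R(s_j)=2^j$. For $j\ge1$, let $Y_j$ count the indices $i\le K$ with $\sigma_i\in(s_{j-1},s_j]$. Using $(R-K)_+\le R^2/(4K)$ and (10), we get
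$$\mathbb EY_j\ge2^{j-1}-\frac{2\cdot4^j}{4K}\ge2^{j-2},\qquad\mathbb EY_j^2\le2\cdot4^j,\qquad\mathbb E\kappa(s_j)\le2^{j+1}.$$
Hölder's inequality then gives
$$\mathbb E\frac{Y_j}{\kappa(s_j)}\ge\frac{(\mathbb EY_j)^3}{\mathbb E\kappa(s_j)\;\mathbb EY_j^2}\ge\frac1{256}.$$

Since $\kappa$ is nondecreasing, (11) yields $\mathbb EL(S)\ge\frac k{512}\lfloor\log_2(K/2)\rfloor$. For $K\ge4$, this is at least an absolute constant times $k\log(en/k)$. For $k=1$, transitivity makes the expectation the same for every node. ∎
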